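# The Cost of Framing: Sharp Bounds for Proof-Carrying Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PCP logic of Hill, Komendantskaya and Petrick certifies AI plans by Hoare-style derivations, most of whose steps apply the frame rule. Its authors consider many of these steps redundant and ask for an algorithm that minimises them. We give such an algorithm and determine how much can be saved. For plans with at most $n$ actions and at most $n$ causal links, the worst case needs $n^2$ frames. Framing whole subplans lowers this to $(1+o(1))\,n\log_2 n$. Framing only single actions, but with lists that share their tails, needs $(2+o(1))\,n\log_2\log_2 n$ frames and list cells. With both changes, or with arbitrary sharing of states built by $*$, the cost is $2n\alpha(n)\pm O(n)$, where $\alpha$ is the inverse Ackermann function. Thus none of these formats has linear-size certificates. The lower bounds also hold for problems in one fixed domain with three action schemas, whichever plan is chosen to solve them.

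## 1 Motivation

A planner returns a sequence of actions that should lead from an initial state to a goal. The *Proof-Carrying Plans (PCP) logic* [9] attaches to this sequence a derivation that Agda can check. Each action is specified only on the facts it mentions. Any other fact is carried past it by the *frame rule*, one fact and one action at a time.

Framing dominates the resulting proofs. For a Logistics plan of 24 actions, [9] reports 838 frames among fewer than 900 inferences. Its authors attribute this to their proof generator, and observe that proof size is linear once redundant frames are ignored. They propose frame minimisation as future work, and they discuss extending the rule from actions to plans.

We determine the limits of both proposals. We also consider a third remedy that any functional language offers, which is to name a state once and reuse it.

### 1.1 The results by way of an example

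The running example of [9] stacks a block $a$ on a block $b$ in two actions. The derivation printed there uses five frames, and the minimum is three. Now take $k$ disjoint copies of this problem. Every plan has $2k$ actions, and every derivation needs at least $6k^2-3k$ frames. For 100 actions, that is 14,850 unavoidable frames.

The reason is that facts have to wait. The fact $\mathit{clear}\ b_k$ holds initially and is used only when the last pair is stacked. We call such a wait a *link*. In a fixed domain, the number of links is at most linear in the plan length plus the goal size.

The table gives the worst-case cost of an optimal certificate for plans with at most $n$ actions and at most $n$ links. Section 2.2 defines the formats. Logarithms are to base 2.

| Frames are written as | Action scope | Plan scope |
|---|---|---|
| flat states | $n^2$ | $(1+o(1))\,n\log n$ |
| lists with shared tails | $(2+o(1))\,n\log\log n$ | $2n\alpha(n)\pm O(n)$ |
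| trees with shared subtrees | $2n\alpha(n)\pm O(n)$ | $2n\alpha(n)\pm O(n)$ |

The top left entry is the logic of [9]. The entry below it is our main technical result. It applies to an implementation that keeps two design choices of [9], frames on single actions and states as lists, but frames a whole list in one step.

### 1.2 Structure of the paper

Section 2 defines certificates and relates their cost to families of intervals. Sections 3, 4 and 5 prove the bounds. Section 6 discusses related work and the limits of the results.

## 2 The PCP Logic and Its Certificates

### 2.1 Syntax and rules

**States and actions.** A *formula map* $\ell$ is $A\mapsto+$ or $A\mapsto-$ for a ground atom $A$. A *state* is a finite set of formula maps with distinct atoms. We write $*$ for union and $\mathit{emp}$ for the empty state.

An *action* $a$ is a ground instance of an action schema whose constraints hold. It comes with states $\mathrm{pre}(a)$ and $\mathrm{post}(a)$. Every atom of $\mathrm{pre}(a)$ is assumed to occur in $\mathrm{post}(a)$, as the translation in [9, §4.4] ensures. The action *mentions* $\ell$ if the atom of $\ell$ occurs in $\mathrm{post}(a)$.

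**Specifications.** A plan is a nonempty sequence $f=a_1;\dots;a_n$. We ignore its bracketing and the marker $\mathit{shrink}$ of [9]. The *run* of a specification $\{P\}\leadsto\{Q\}\mid f$ starts with $S_0=P$. The state $S_t$ is obtained from $S_{t-1}$ by removing the maps that $a_t$ mentions and adding $\mathrm{post}(a_t)$. The specification is *correct* if $\mathrm{pre}(a_t)\subseteq S_{t-1}$ for all $t$, and $Q\subseteq S_n$. Runs are monotone in $P$.

**Rules.**

- *ApplyAction* derives $\{\mathrm{pre}(a)\}\leadsto\{\mathrm{post}(a)\}\mid a$.
- *Weakening* enlarges the precondition.
- *Shrink* replaces the postcondition by a subset.
- *Composition* derives $\{P\}\leadsto\{Q''\}\mid f;g$ from $\{P\}\leadsto\{Q\}\mid f$ and $\{Q'\}\leadsto\{Q''\}\mid g$, if $Q'\subseteq Q$.
- *Frame* derives $\{P*R\}\leadsto\{Q*R\}\mid f$ from $\{P\}\leadsto\{Q\}\mid f$, if no atom of $R$ occurs in $P$, in $Q$, or in an action of $f$.

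As stated, Frame has *plan scope*. It has *action scope* if $f$ must be a single action. The rule of [9] has action scope and $|R|=1$.

Every derivable specification is correct, by induction. Our lower bounds use nothing else about the side condition of Frame, so they hold for every side condition with this property.

### 2.2 Certificates

A *certificate* is a derivation together with a representation of the states $R$ in its Frames.

- **Flat.** Each $R$ is written out. The cost is $\sum|R|$, which equals the number of one-map Frames.
- **Lists.** There is a sequence of definitions $X:=\ell*Y$, where $Y$ is $\mathit{emp}$ or an earlier name. Each Frame cites a name. The cost is the number of definitions plus the number of Frames.
- **Trees.** This is as for lists, but with definitions $X:=Y*Z$. Each argument is $\mathit{emp}$, a formula map or an earlier name.

Other inferences, intermediate states and side conditions are free. The derivations in our upper bounds use $O(n)$ other inferences.

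### 2.3 Links

Fix a correct specification. A map $\ell$ is *needed after step $t$* if the next action that mentions $\ell$ has $\ell$ in its precondition, or if there is no such action and $\ell\in Q$. Let $M_t$ be the set of these maps. Let $L_t$ consist of the members of $M_t$ that $a_t$ does not mention; we call them *live at $t$*. The definitions and correctness give

$$M_n=Q,\qquad M_{t-1}=\mathrm{pre}(a_t)*L_t,\qquad M_t\subseteq S_t,\qquad M_t\setminus L_t\subseteq\mathrm{post}(a_t).\tag{1}$$

A *link* is a map together with a maximal interval of steps at which it is live. By (1), there are at most $|Q|+\sum_t|\mathrm{pre}(a_t)|$ links. The *span* of an inference is the interval of steps occupied by its plan.

**Lemma 1 (Live Maps Are Framed).** *In any derivation:*

*(a) if $\ell$ is live at $t$, then $\ell\in R$ for some Frame whose span contains $t$;*

*(b) a Frame with span $[i,j]$ has $R\subseteq S_{i-1}\cap S_j$.*

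*Proof.* (a) We use induction on the derivation. Nothing is live in ApplyAction. For Weakening, Shrink, and Frame with $\ell\notin R$, the map is live in the premise.

For Composition, $\ell$ is live in the premise containing $t$. This needs an argument only when $t$ lies in the first premise and no later action of that premise mentions $\ell$. In that case $\ell$ is needed at the start of the second premise. That premise is correct, so $\ell\in Q'\subseteq Q$.

(b) Work from the conclusion towards the axioms. By correctness and monotonicity, each specification with span $[i,j]$ has its precondition inside $S_{i-1}$ and its postcondition inside $S_j$. ∎

A family of intervals is *laminar* if any two members are nested or disjoint. A laminar family in $[1,n]$ extends to a binary tree of intervals with root $[1,n]$ and singleton leaves.

**Lemma 2 (Assembling a Derivation).** *Take pairs $(J,R)$ whose intervals $J$ are laminar. Suppose each $L_t$ is the disjoint union of the states $R$ with $t\in J$. Then there is a derivation whose Frames have exactly these spans and states.*

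*Proof.* Extend the intervals to a binary tree. For a node $[i,j]$, let $E$ be the union of the states at its strict ancestors. Working from the leaves, we derive
$$\{M_{i-1}\setminus E\}\leadsto\{M_j\setminus E\}\mid a_i;\dots;a_j.$$
At a leaf, use ApplyAction, the Frames of that leaf, and Shrink, as (1) allows. At an inner node, use Composition and then the Frames of that node. The side conditions hold because each $R$ is live throughout $[i,j]$ and lies in the states $M_{i-1}$ and $M_j$. Finish with Weakening. ∎

### 2.4 Plans that carry intervals

Let $\mathcal F$ be a family of intervals in $[1,N]$, with repetitions allowed. A correct specification *carries* $\mathcal F$ if it has *marked* steps $t_1<\dots<t_N$ and distinct maps $\ell_I$, for $I\in\mathcal F$, such that:

- if $y\in I$, then $\ell_I$ is live at $t_y$;
- if $y\notin I$, then $\ell_I$ is absent from all $S_t$ with $t<t_y$, or from all $S_t$ with $t\ge t_y$.

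By Lemma 1, every derivation then satisfies

$$y\in I\iff \ell_I\in R\text{ for some Frame whose span contains }t_y.\tag{2}$$

We say that $\mathcal F$ *forces cost $\kappa$* in a format if every certificate for every specification carrying $\mathcal F$ costs at least $\kappa$.

An *$n$-family* has at most $n$ intervals and $N\le n$. We also require that at most two intervals start at any point other than $1$, and at most two end at any point other than $N$.

The *Delivery* domain has the following schemas. All preconditions are positive, and they are preserved unless an effect changes them.

| Action | Preconditions | Becomes false | Becomes true |
|---|---|---|---|
| $\mathit{drive}\ x\ y\ \ (x\ne y)$ | $\mathit{truck}\ x,\ \mathit{road}\ x\ y$ | $\mathit{truck}\ x$ | $\mathit{truck}\ y$ |
| $\mathit{load}\ p\ x$ | $\mathit{truck}\ x,\ \mathit{at}\ p\ x$ | $\mathit{at}\ p\ x$ | $\mathit{in}\ p$ |
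| $\mathit{unload}\ p\ x$ | $\mathit{truck}\ x,\ \mathit{in}\ p$ | $\mathit{in}\ p$ | $\mathit{at}\ p\ x$ |

**Lemma 3 (Realisation).** *Every $n$-family $\mathcal F$ is carried by:*

*(a) a specification with at most $n$ steps and $n$ links, whose actions mention at most four atoms each;*

*(b) every correct plan for a certain Delivery problem, which has $O(n)$ objects and is solvable in at most $3n$ steps.*

*Proof.* (a) Take an atom $x_I$ for each $I$, and actions $a_1,\dots,a_N$, all marked. The atom $x_I$ is made true by $a_{\min I-1}$, or is initially true if $\min I=1$. It is required and made false by $a_{\max I+1}$, or is required by the goal if $\max I=N$. The links are exactly the pairs $(x_I\mapsto+,I)$, and both conditions hold.

(b) Take one-way roads $0\to1\to\dots\to N$. The truck must go from $0$ to $N$, and parcel $p_I$ must go from $\min I-1$ to $\max I$. This can be done in $N+2|\mathcal F|$ steps.

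Every plan drives each road exactly once. Mark these steps, and let $\ell_I$ be $\mathit{in}\ p_I\mapsto+$. Parcels cannot move backwards, so $p_I$ is on board during drive $y$ exactly when $y\in I$. While it is on board, the next action mentioning $\ell_I$ is an unloading, which must occur. If $y<\min I$, the parcel is never on board before drive $y$. If $y>\max I$, it is never on board afterwards. ∎

In both constructions each marked action occurs once in the plan, so an inference covering it cannot be used twice. Our lower bounds count only these Frames and the definitions. They therefore remain valid if repeated subderivations are shared.

Put $A_1(d)=2^d$, and for $j\ge2$ put $A_j(1)=2$ and $A_j(d+1)=A_{j-1}(A_j(d))$. Let $\alpha(n)=\min\{j:A_j(3)\ge n\}$.

**Theorem 1 (Cost of Framing).** *In each format, the largest optimal cost among correct specifications with at most $n$ steps and $n$ links is given by the table in Section 1.1. Each lower bound also holds for all plans solving some Delivery problem that has $O(n)$ objects and a plan of at most $3n$ steps.*

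This follows from Lemma 3 and Theorems 2–5. In their upper bounds, the specification is correct and has $n$ steps and $m$ links.

## 3 Flat Frames

### 3.1 Action scope

**Theorem 2 (Frame Minimisation).** *In the logic of [9], the least number of Frames is $\sum_t|L_t|\le mn$. Some $n$-family forces cost $n^2$.*

*Proof.* Lemma 1 shows that this many Frames are necessary. Lemma 2, with the pairs $(\{t\},\{\ell\})$ for $\ell\in L_t$, shows that they suffice. It applies Frame before Shrink, as [9] requires. Finally, $n$ copies of $[1,n]$ force cost $n^2$ by (2). ∎

The minimising algorithm is one backward pass. Start from $M_n=Q$, obtain $L_t$ by deleting from $M_t$ the maps that $a_t$ mentions, and obtain $M_{t-1}$ from (1).

**Example 1 (BlocksWorld).** Use the two actions of the context $\Gamma_{BW}$ in [9]. Blocks $a_1,b_1,\dots,a_k,b_k$ start clear and on the table, and the hand is empty. The goal requires $\mathit{on}\ a_i\ b_i$ and $\mathit{onTable}\ b_i$ for all $i$.

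No action returns a block to the table. So every plan stacks the pairs one after another, and we number them in that order. For pair $i$, the links are:

| Atom | Length of link |
|---|---|
| $\mathit{onTable}\ b_i$ | $2k$ |
| $\mathit{onTable}\ a_i$ and $\mathit{clear}\ a_i$ | $2i-2$ each |
| $\mathit{clear}\ b_i$ | $2i-1$ |
| $\mathit{on}\ a_i\ b_i$ | $2k-2i$ |

The total is $\sum_i(4k+4i-5)=6k^2-3k$.

### 3.2 Plan scope

For $2\le w\le N$, let $\mathcal W(N,w)$ consist of the nonempty intersections of $[1,N]$ with intervals of $w-1$ integers. We call its $N+w-2$ members *windows*.

**Lemma 4 (Windows).** *With flat frames and plan scope, $\mathcal W(N,w)$ forces cost $N(\log w-1)$.*

*Proof.* Restrict the spans of the Frames to the marked steps, and extend them to a binary tree on $[1,N]$. By (2), the spans on which $\ell_I$ is framed lie in $I$ and cover it. So the cost is at least the number of pairs $(I,v)$ in which $v$ is a maximal tree node inside $I$.

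A node with $s$ points lies in $\max(w-s,0)$ windows. The number of windows in which it is maximal is this count minus the count for its parent.

The maximal nodes with fewer than $w$ points partition $[1,N]$. Such a node, with $s$ points, contributes $w-s$. For each inner node $v$ of its subtree, the two children of $v$ together contribute $|v|$. These sizes sum to the total depth of the $s$ leaves, which is at least $s\log s$. Since $\log(w/s)\le w/s$,
$$w-s+s\log s\ \ge\ s(\log w-1).$$
Summing over the partition proves the lemma. ∎

A *dyadic interval of level $i$* has the form $(c2^i,(c+1)2^i]$ for an integer $c$.

**Theorem 3 (Framing Subplans).** *With flat frames and plan scope, cost $m(1+\log n)$ suffices. Some $n$-family forces cost $(1-o(1))\,n\log n$.*

*Proof.* Shift the dyadic intervals by a uniform offset modulo a power of two larger than $2n$. Split each link into its maximal dyadic subintervals.

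At any level, only the first and last intervals inside the link can be used. The first is used only if it is a right child, and the last only if it is a left child; a sole interval falls under one of these two cases. Each event has probability at most $1/2$. A link therefore has at most $1+\log n$ pieces in expectation. Apply Lemma 2 to the best offset.

For the lower bound, use Lemma 4 with $w=\lceil n/\log n\rceil$ and $N=n-w+2$. ∎

**Example 2 (BlocksWorld, continued).** Let $k\ge2$ and mark the pickups in Example 1. Then $\mathit{onTable}\ a_i$ gives the interval $[1,i-1]$, and $\mathit{on}\ a_i\ b_i$ gives $[i+1,k]$. Every plan thus carries $\mathcal W(k,k)$, and has flat cost at least $k(\log k-1)$ even with plan scope.

## 4 Shared Lists

Throughout this section, Frames have action scope and cite lists. One action may be framed by several lists.

### 4.1 Upper bound

**Lemma 5 (Few Laminar Families).** *If $r\ge1$ and $\binom{2r}{r}>\lceil\log n\rceil$, then cost $2r(n+m)$ suffices.*

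*Proof.* We first build a tree $T(k,r)$ on the integers $0,\dots,\binom{k+r}{r}-1$. It has root $0$ and depth at most $r$, and every parent is smaller than its children. Its edges have $k$ colours, and edges of one colour are disjoint as open intervals.

If $k=0$ or $r=0$, take a single vertex. Otherwise place a translate of $T(k,r-1)$ after $T(k-1,r)$, and join the two roots by an edge of colour $k$.

Now view the vertices of $T(r,r)$ as dyadic levels. To an edge $(i,j)$ with $i<j$, associate the prefixes of level-$j$ intervals whose lengths are multiples of $2^i$. The prefixes associated with one edge are laminar. If $(i',j')$ is a later edge of the same colour, then $j\le i'$, so its prefixes are unions of level-$j$ intervals. Hence each colour gives a laminar family.

A prefix of a level-$j$ interval splits into a prefix associated with the parent edge $(i,j)$ and a proper prefix of a level-$i$ interval. Either part may be empty. Continuing to the root gives at most $r$ pieces.

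Treat suffixes symmetrically, and add all singletons to one of the families. Cut each link of length at least two at the middle of the smallest dyadic interval containing it. Every link is then partitioned into at most $2r$ pieces, drawn from $2r$ laminar families.

Within each family, order the pieces by inclusion, breaking ties arbitrarily. Give each piece one definition. Its head is the map of its link, and its tail is the definition of the next piece containing it, or $\mathit{emp}$. The pieces of one family that contain step $t$ now form a single list. Lemma 2 gives a certificate with at most $2rm$ definitions and $2rn$ Frames. ∎

### 4.2 Lower bound

Let $n$ be large. Let $q$ be the largest integer with $q^{4(q+1)}\le n$, and put $b=q^4$. Then $\log q=(1-o(1))\log\log n$.

For $1\le j\le q$, the *intervals of rank $j$* are those in $[1,n]$ that have $b^j$ points and whose left end is congruent to $j$ modulo $q$. Let $\mathcal L$ be the family of all of them. Their left ends are distinct, and so are their right ends, because $q$ divides $b$. Thus $\mathcal L$ is an $n$-family.

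Fix a certificate of cost $\kappa$ for a specification carrying $\mathcal L$. We may assume that $\kappa\le2n\log q$. Let $K$ be the number of Frames at marked steps, so $K\le nq$.

**Cells.** We call definitions *cells*. The *tails* of a cell are the cell itself and all cells reached by following its list. Two cells are *related* if one is a tail of the other.

Let $D(v)$ be the set of points $y$ such that $v$ is a tail of a cell cited by a Frame at $t_y$. Discard cells with $D(v)$ empty. If $w$ is a tail of $v$, then $D(v)\subseteq D(w)$.

The *cells of $I$* are those with head $\ell_I$; let $r_I$ be their number. By (2), their sets $D(v)$ have union $I$. Moreover,
$$K+\sum_I r_I\le\kappa.$$

The *class* of $v$ is $\lfloor\log_b|D(v)|\rfloor$. A cell of class $\sigma$ serves at least $b^\sigma$ of the $K$ Frames, and unrelated cells serve disjoint sets of Frames. Hence

$$\text{a set of pairwise unrelated cells of class }\sigma\text{ has at most }K/b^\sigma\text{ members.}\tag{3}$$

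We record which classes occur near a left end. For a point $y$, an index $1\le h\le q$ and an interval $I\in\mathcal L$, define:

- $E(y,h)$ as the set of classes $\sigma\in(h,q]$ of cells $v$ with $y\in D(v)$ and $y-\min D(v)<2b^h$;
- $C(I)$ as the set of classes $\sigma\ge2$ of cells $v$ of $I$ with $\min D(v)-\min I<2b^{\sigma-1}$.

Define $E'(y,h)$ and $C'(I)$ symmetrically, using maxima. The next two lemmas charge the $E$-sets to Frames and the $C$-sets to cells.

**Lemma 6 (Charging Frames).** *For each $h$, we have $\sum_y\big(|E(y,h)|+|E'(y,h)|\big)\le K+n$.*

*Proof.* Call a cell *terminal* if all its other tails have larger class. Distinct terminal cells of the same class are unrelated.

Call $y$ *bad* if some terminal cell $u$, of class $\sigma\in[2,q]$, has $y\in D(u)$ at distance less than $2b^{\sigma-1}$ from $\min D(u)$ or $\max D(u)$. By (3), at most $4Kq/b$ points are bad. Each contributes at most $2q$ to the sum, so together they contribute at most $8Kq^2/b\le n$.

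Suppose $y$ is not bad. For each element of the disjoint union of $E(y,h)$ and $E'(y,h)$, choose a witnessing cell and a Frame at $t_y$ that it serves. It suffices to show that these Frames are distinct.

If two coincide, name the witnesses $v,w$ so that $w$ is a tail of $v$. There are two cases.

- One element comes from $E$ and the other from $E'$. Then $D(v)$ satisfies both distance bounds, so $|D(v)|<4b^h\le b^{h+1}$. But the class of $v$ exceeds $h$.
- Both come from the same set. Then $w$ has larger class than $v$. The last tail $u$ of $v$ with the same class as $v$ is terminal, and $y\in D(u)\subseteq D(w)$. The distance bound for $w$ therefore makes $y$ bad.

Both cases are contradictory. ∎

**Lemma 7 (Charging Cells).** *We have $\sum_I\big(|C(I)|+|C'(I)|\big)\le\sum_I r_I+n$.*

*Proof.* Call a cell of $I$ *two-sided* if it witnesses membership in both $C(I)$ and $C'(I)$. The excess over $\sum r_I$ is at most the number of pairs $(I,\sigma)$ such that $I$ has a two-sided cell of class $\sigma$.

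Fix a rank and a class $\sigma$. Take two such intervals whose left ends are at least $2b^{\sigma-1}$ apart. Their right ends are equally far apart. So each of the two-sided cells contains a point outside the other interval, and the cells are unrelated.

Selecting intervals greedily from the left and applying (3), we find at most $2b^{\sigma-1}K/b^\sigma=2K/b$ intervals for this rank and class. The total excess is at most $2Kq^2/b\le n$. ∎

**Theorem 4 (Sharing Tails).** *With lists and action scope, cost $(1+o(1))(n+m)\log\log n$ suffices. The $n$-family $\mathcal L$ forces cost $(2-o(1))\,n\log\log n$.*

*Proof.* The least $r$ allowed in Lemma 5 is $(\tfrac12+o(1))\log\log n$, which gives the upper bound.

For the lower bound, put
$$\rho=\lceil\log^2q\rceil,\qquad c=\log\frac{q}{2\rho+1}.$$
Call $I$ *light* if $r_I\le\rho$.

**Sampling.** Choose $z$ uniformly from $[1,n]$. If $z\notin[q,n-b^q]$, declare failure and put $X=0$. Otherwise, for each $i\in[1,q]$:

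- let $I_i$ be the interval of rank $i$ whose left end lies in $(z-q,z]$;
- choose $y_i$ uniformly from $[z,z+b^i-1]$;
- put $s_i=|E(y_i,i)|+|C(I_i)|$.

Let $X=\sum_i s_i$. For $h<j$ we have
$$0\le y_h-\min I_j<2b^h\le b^j,\tag{4}$$
so $y_h\in I_j$.

Declare failure also if, for some light $I_j$ and some $h<j$, the point $y_h$ lies in $D(v)$ for a cell $v$ of $I_j$ of class at most $h-2$. These cells cover fewer than $\rho b^{h-1}$ points. The total probability of failure is therefore at most $2/b+q^2\rho/b\le1/q$.

**Intersections.** Suppose there is no failure. Let $I_j$ be light and $h<j$. Some cell $v$ of $I_j$ has $y_h\in D(v)$, and its class $\sigma$ is at least $h-1$. If $\sigma>h$, then (4) gives
$$\sigma\in E(y_h,h)\cap C(I_j).$$
Otherwise $h\in\{\sigma,\sigma+1\}$. Since $I_j$ has at most $\rho$ cells, this intersection is empty for at most $2\rho$ indices $h<j$.

**Colouring.** We now use Hansel's argument [7, 11]. Keep the sample fixed, and colour each class red or blue independently and uniformly. An index $i$ with $I_i$ light *survives* if all of $E(y_i,i)$ is red and all of $C(I_i)$ is blue. The first set contains only classes above $i$, and the second only classes at most $i$. So $i$ survives with probability $2^{-s_i}$.

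If $h<j$ both survive, then $E(y_h,h)\cap C(I_j)$ is empty. Applying this to the largest survivor shows that at most $2\rho+1$ indices survive. Hence $\sum_{I_i\text{ light}}2^{-s_i}\le2\rho+1$. Since $u\le2^u$ for all real $u$,
$$\sum_{I_i\text{ light}}(c-s_i)\le2^c(2\rho+1)=q.$$
Thus $X\ge c\cdot|\{i:I_i\text{ light}\}|-q$.

**Averaging.** At most $\kappa/\rho$ intervals are not light, and each interval is sampled with probability at most $q/n$. So the expected number of sampled intervals that are not light is at most $2q/\log q$. Allowing for failure, and using $0\le c\le\log q$, we obtain
$$\mathbb E X\ \ge\ c\Big(q-\frac{2q}{\log q}-1\Big)-q\ \ge\ (c-4)q.$$

On the other hand, $y_h$ equals any given point with probability at most $1/n$. Hence
$$\mathbb E X\le\frac1n\sum_h\sum_y|E(y,h)|+\frac qn\sum_I|C(I)|.$$

The right ends of each rank also form a residue class modulo $q$. So the reflected argument gives the same two inequalities for $E'$ and $C'$. Adding them and applying Lemmas 6 and 7 yields
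$$2(c-4)q\le\frac qn(\kappa+2n).$$
Therefore $\kappa\ge(2c-10)n=(2-o(1))\,n\log\log n$. ∎

## 5 Shared Trees and Plan Scope

### 5.1 Upper bound

We adapt the range decomposition of Yao [14] and of Alon and Schieber [1].

**Lemma 8 (Sweeps).** *With lists and plan scope, cost $(2\alpha(n)+1)m+12n$ suffices. With trees and action scope, an additional $n$ suffices.*

*Proof.* A *sweep* is a sequence of adjacent dyadic intervals of one level, listed in either direction. Its *pieces* are the unions of its initial segments. The *load* of a set of sweeps is the maximum, over points $t$, of $\sum1/|J|$. Here the sum ranges over all occurrences of intervals $J\ni t$ in the sweeps.

For $j\ge0$ and $d\ge1$, we construct a set of sweeps on $Z(j,d)$ points, where $Z(j,d)$ is a power of two. Its load is at most $4d$, and every interval is a disjoint union of at most $2j+1$ pieces.

- For $j=0$, take two points and sweep them in both directions.
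- For $j\ge1$ and $d=1$, take four points, one sweep through all four, and four one-point sweeps.
- For $j\ge1$ and parameter $d+1$, put $B=Z(j,d)$ and take $Z(j-1,B/2)$ blocks of $B$ points. In each block, use the $(j,d)$ construction and also sweep the points in both directions. Use the $(j-1,B/2)$ construction with whole blocks as points.

In the last case, the load is at most $4d+2+4(B/2)/B=4(d+1)$. An interval meeting several blocks consists of a suffix, a possibly empty range of blocks, and a prefix. It needs at most $1+(2j-1)+1$ pieces.

We have $Z(1,d)=2^{d+1}$, and induction gives $Z(j,d)\ge2A_j(d)$ for $j\ge1$. So the construction for $(\alpha(n),3)$ covers $[1,n]$.

Split every link into pieces. The pieces used from one sweep are nested, so their maps form one list, with longer pieces towards the tail. Each interval $J$ of the sweep that lies in a used piece receives one Frame, citing the tail formed by the pieces that contain $J$. The load bound allows at most $12n$ Frames. Their spans are dyadic, so Lemma 2 applies.

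For action scope, replace each Frame by a definition joining its state to the accumulated state of the next enclosing Frame. Then frame each action once, citing the innermost such definition. ∎

### 5.2 Lower bound

A *union circuit* has the singletons of $[1,N]$ as inputs. Each gate takes the union of two earlier nodes, which may overlap. Let $U(\mathcal F)$ be the least number of gates needed for every member of $\mathcal F$ to appear at a node.

**Lemma 9 (Reversal).** *With trees and plan scope, $\mathcal F$ forces cost $U(\mathcal F)-N$.*

*Proof.* Take a certificate of cost $\kappa$. Form an acyclic graph on its formula maps, definitions and Frames, together with the points $1,\dots,N$. Draw edges:

- to each definition from its arguments other than $\mathit{emp}$;
- to each Frame from the name it cites and from the next enclosing Frame, if any;
- to each point $y$ from the innermost Frame covering $t_y$, if any.

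By (2), the points reachable from $\ell_I$ are exactly those of $I$. Delete the vertices that reach no point, and let $\kappa'\le\kappa$ definitions and Frames remain. There are at most $2\kappa'+N$ edges.

For a vertex with $e\ge1$ successors, its set of reachable points can be computed from theirs with $e-1$ gates. At least $\kappa'$ vertices have successors. So at most $\kappa'+N$ gates suffice in total. ∎

Let $\mathcal H$ be a family on $B$ points. Let $\mathcal G$ be a family on $N'$ points, with at most $B$ intervals starting at any point and at most $B$ ending at any point. We build $\mathcal G\circ\mathcal H$ as follows.

Call the points of $\mathcal G$ *separators*. Insert a *block* of $B$ points into each of the $N'+1$ gaps, including the two outer ones, and put a copy of $\mathcal H$ on each block. Extend every interval of $\mathcal G$ into the adjacent block on each side. Do this so that the extended intervals have distinct left ends and distinct right ends.

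**Lemma 10 (Two Extra Gates).** *We have $U(\mathcal G\circ\mathcal H)\ge(N'+1)\,U(\mathcal H)+U(\mathcal G)+2|\mathcal G|$.*

*Proof.* Call a node *local* if its value lies in one block. Call a gate *global* if both its arguments contain a separator. Call all other non-local gates *mixed*.

The local gates of each block compute its copy of $\mathcal H$. If we intersect every value with the set of separators, each non-global gate merely repeats one of its arguments. So the global gates suffice to compute $\mathcal G$. It remains to find $2|\mathcal G|$ mixed gates.

Take an extended interval with left end $x$, and a path from the input $\{x\}$ to the node computing the interval. Every value on this path has minimum $x$. Charge $1/2$ to the first non-local node on the path, and $1/2$ to the first node containing a separator. Both are mixed, since their arguments on the path contain no separator. Treat right ends symmetrically. The total charge is $2|\mathcal G|$.

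A gate is charged by at most one left end, namely its minimum, and by at most one right end. Suppose its left end charges it $1$. Then one argument is local and contains its minimum, while the other contains a separator. A charge from a right end could arrive only through the local argument. That argument would then contain both the minimum and the maximum, so the gate would be local, a contradiction.

By symmetry, no gate receives a total charge above $1$. ∎

**Theorem 5 (Unrestricted Sharing).** *With trees in either scope, or with lists and plan scope, cost $2m\alpha(n)+O(m+n)$ suffices. In each of these formats, some $n$-family forces cost $2n\alpha(n)-O(n)$.*

*Proof.* The upper bound is Lemma 8. For the lower bound, it is enough to treat trees with plan scope. We define families $\mathcal F(j,d)$ on $N(j,d)$ points.

- For $d\ge8$, the family $\mathcal F(0,d)$ has $d$ points and contains each singleton $d$ times.
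- For $j\ge1$, the family $\mathcal F(j,0)$ has eight points and no intervals.
- For $j\ge1$, let $\mathcal F(j,d+1)=\mathcal F(j-1,B)\circ\mathcal F(j,d)$, where $B=N(j,d)$.

By induction, at most $d$ intervals of $\mathcal F(j,d)$ start at any point, and at most $d$ end at any point. So the construction is defined, and Lemma 10 gives
$$U(\mathcal F(j,d))\ge2j\,|\mathcal F(j,d)|.\tag{5}$$
In the recursive case write $N'=N(j-1,B)$, so that $N(j,d+1)=(N'+1)B+N'$. Induction gives $N'\ge B\ge8^{d+1}$.

**Density.** Put $\Delta(j,d)=dN(j,d)-|\mathcal F(j,d)|\ge0$. We claim that $\Delta(j,d)\le N(j,d)/2$. The base cases have $\Delta=0$. By the claim for $j-1$,
$$
\begin{aligned}
\Delta(j,d+1)&=(N'+1)\Delta(j,d)+\Delta(j-1,B)+B+(d+1)N'\\
&\le(N'+1)\big(\Delta(j,d)+d+3\big).
\end{aligned}
$$
So the ratio $\Delta/N$ increases by at most $(d+3)/B$. The claim follows because $\sum_{d\ge0}(d+3)/8^{d+1}=22/49$. In particular, $\mathcal F(j,2)$ has at least as many intervals as points.

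**Size.** Put $\psi(x)=2x+4$. We claim that $\psi(N(j,d))\le A_{j+1}(\psi(d))$. This is clear for $j=0$, and for $d=0$ it follows from $20\le A_2(4)$. In the recursive case,
$$\psi(N')\le A_j(\psi(B))\le A_{j+1}(\psi(d)+1).$$
Since $N(j,d+1)\le(N'+1)^2$, it follows that
$$\psi(N(j,d+1))\le2^{\psi(N')}\le A_j(\psi(N'))\le A_{j+1}(\psi(d)+2),$$
which proves the claim. Consequently,
$$|\mathcal F(j,2)|\le A_{j+1}(8)\le A_{j+2}(4)=A_{j+3}(3).$$

**Conclusion.** If $\alpha(n)\le5$, the bound is trivial. Otherwise take $j=\alpha(n)-5$. Then
$$n>A_{j+4}(3)=A_{j+2}(A_{j+3}(3))\ge2^{A_{j+3}(3)},$$
so $|\mathcal F(j,2)|<\log n$.

Place copies of $\mathcal F(j,2)$ side by side to obtain an $n$-family with at least $n-\log n$ intervals. Different copies need disjoint sets of gates. By (5) and Lemma 9, this family forces cost
$$2(\alpha(n)-5)(n-\log n)-n=2n\alpha(n)-O(n).\qquad∎$$

## 6 Conclusions, Related and Future Work

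Frame minimisation in the PCP logic takes one backward pass, but it leaves quadratic proofs even in BlocksWorld. Wider frames and shared states reduce the worst case, and we have determined by how much, including the leading constants. Sharing list tails saves asymptotically more than extending the frame rule to plans. No combination of the formats studied gives linear cost.

**Earlier Work on Proof-Carrying Plans.** The logic and the minimisation problem come from [9]. We know of no previous lower bound on its derivations. The later calculus of Hill, Komendantskaya, Daggitt and Petrick [8] has no frame rule. It uses one inference per action and lets the checker recompute the whole world by insertion and deletion. Our bounds do not apply to that calculus, or to the running time of plan validation. They measure the cost of local specifications whose frames are assembled with $*$.

**Regression and Causal Links.** The sets $M_t$ are the regressed goals, or kernels, of the triangle tables of Fikes, Hart and Nilsson [5]. Our links are a variant of causal links [13], cut at every action that mentions the atom. Theorem 2 shows that these classical objects give exactly the optimal PCP frames.

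**Range Sums.** The upper bound of Theorem 3 uses the standard segment-tree decomposition. Inverse Ackermann bounds for on-line range sums are due to Yao [14] and to Alon and Schieber [1], and were tightened by Hu, Tao, Yang and Zhou [10].

For the off-line problem, Chazelle and Rosenberg [3] showed that $n$ intervals on $n$ points can require $\Omega(n\alpha(n))$ semigroup operations. With Lemma 9, their theorem already gives the order of growth in Theorem 5, and our double induction follows the familiar pattern of such proofs. Lemma 10 supplies the sharp constant $2$, which we have not found in the off-line literature. Reversing the wires of a circuit is a standard device; see [12].

**Coverings and Binomial Trade-offs.** The random colouring in Theorem 4 is the usual proof of the biclique covering bound of Hansel [7] and of Katona and Szemerédi [11]. The binomial tree in Lemma 5 follows trade-offs of Bentley and Saxe [2] and of Dinitz, Elkin and Solomon [4]. Filtser and Le [6] obtain a doubly logarithmic trade-off between different quantities, the treewidth and hop-diameter of tree emulators. We know of no earlier counterpart of Theorem 4.

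**Future Work.** The proofs here have not been formalised in Agda. Our lower bounds allow repeated ground subderivations to be shared, but they do not cover lemmas quantified over objects or states. It remains open how much such lemmas can save. It also remains to find the cheapest shared-list certificate for a given plan.
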